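# ON THE LEAST ENTROPY OF A STATIONARY END SAMPLE AND ITS APPLICATIONS

Claude

*Autonomous unpublished manuscript*

*Abstract.* We determine how much randomness is needed to produce a strictly stationary sequence of extended negatively dependent (END) random variables, with a dominating constant that does not depend on the sample size. For each nondegenerate marginal distribution, the least entropy per observation is an explicit number, which equals one nat for every continuous distribution. A finite-valued i.i.d. sequence, or an ergodic transformation, can generate such a sample if and only if its entropy is at least this number. As an application, under smoothness and bandwidth conditions we obtain END samples of least entropy on which the recursive density estimator and the hazard rate estimator converge almost surely at the independent-data rate, up to a logarithmic factor.

*Mathematics subject classification (2010):* 60E15, 60G10, 37A35, 62G20.

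*Keywords and phrases:* END sequence, entropy, Bernoulli factor, recursive density estimator, hazard rate function.

## 1. Introduction

Random variables $X_1,X_2,\dots$ are called extended negatively dependent (END) when, for one constant $M$, all $n$ and all real $x_1,\dots,x_n$,

$$P\Big(\bigcap_{i\le n}\{X_i>x_i\}\Big)\le M\prod_{i\le n}P(X_i>x_i),\qquad P\Big(\bigcap_{i\le n}\{X_i\le x_i\}\Big)\le M\prod_{i\le n}P(X_i\le x_i).\tag{1.1}$$

The notion is due to Liu ([1], 2009). When $M=1$ one speaks of negative orthant dependence (NOD).

Li ([2], 2017) considered a strictly stationary END sample with density $f$, distribution function $F$ and hazard rate $r=f/(1-F)$. He gave strong convergence rates for the estimator of Wolverton and Wagner ([3], 1969) and the associated hazard rate estimator,

$$f_n(x)=\frac{n-1}{n}f_{n-1}(x)+\frac1{nh_n}K\Big(\frac{x-X_n}{h_n}\Big),\qquad r_n(x)=\frac{f_n(x)}{1-F_n(x)},\tag{1.2}$$

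where $F_n$ is the empirical distribution function. Li, Zhou and Liu ([4], 2018) treated kernel density and hazard estimators for widely dependent samples.

The recursion (1.2) takes in one observation at each step. We ask how much fresh randomness that observation must carry. In particular, can the sample itself be produced recursively, by one throw of a die per step? An independent sample with a density cannot, since each observation has infinite entropy.

The hazard rate suggests an answer. Put $\Lambda(x)=\int_{-\infty}^xr(v)\,dv$. The first bound in (1.1) equals $M\exp\{-\sum_i\Lambda(x_i)\}$, and $E\Lambda(X_1)=1$. So a typical sample path has probability at most about $e^{-n}$, and each observation must carry one nat. Our main result is that this simple obstruction is the only one. A three-sided die can generate an END sample with any prescribed density, whereas a coin can generate no END sample with a density.

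The closest earlier results that we know are entropy bounds for special classes of binary variables. Lyons and Steif ([5], 2003) bounded the entropy of stationary determinantal processes. Anari, Oveis Gharan and Vinzant ([6], 2018) showed that a binary vector with marginals $p_i$ and a log-concave generating polynomial has entropy at least $\sum_i p_i\log(1/p_i)$. Alishahi and Barzegar ([7], 2020) gave a bound for strongly Rayleigh vectors. On the other hand, $k$-wise independence is compatible with zero entropy; see Flaminio ([8], 1993). Here we find the exact minimum under (1.1) for every marginal, and we identify all ergodic sources that suffice, including those of critical entropy.

The proofs adapt three known ideas. The first is the Baire category method of Burton and Rothstein, which Quas and Soo ([9], 2016) used to construct factors under an order constraint. The second is approximation by random codes, as in Han and Verdú ([10], 1993). The third is the correction of low-dimensional marginals by mixing, as in Alon, Goldreich and Mansour ([11], 2003). The difficulty here is to satisfy all the inequalities (1.1) exactly, although the sample has far too little entropy to be close to an independent one.

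Logarithms are natural, and $H(\cdot)$ denotes Shannon entropy. We write $\operatorname{Ent}(T)$ for the Kolmogorov–Sinai entropy of a measure-preserving map $T$. For a stationary sequence $X$, $\operatorname{Ent}(X)$ is the entropy of the shift, that is, the supremum of $\lim n^{-1}H(Y_1,\dots,Y_n)$ over finite quantizations $Y_i$ of $X_i$. Standard facts about entropy are taken from [12]. The constant $C$ may vary from line to line.

## 2. Main results

Let $F$ be a nondegenerate distribution function, let $X_0$ have law $F$, and define

$$\theta(F)=\max\big\{E[-\log(1-F(X_0-))],\ E[-\log F(X_0)]\big\}.$$

Writing $X_0=F^{-1}(U)$ with $U$ uniform gives $F(X_0-)\le U\le F(X_0)$. Hence $0<\theta(F)\le1$, and $\theta(F)=1$ exactly when $F$ is continuous.

The following conditions are needed only in Theorem 2.4.

ASSUMPTIONS.

(A1) $K$ is bounded and measurable, $\int K(v)\,dv=1$, $\int vK(v)\,dv=0$ and $\int(1+v^2)|K(v)|\,dv<\infty$.

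(A2) $h_n=cn^{-\nu}$, with $c>0$ and $1/5\le\nu<1$.

(A3) $F$ has a bounded density $f$ with a bounded continuous second derivative.

THEOREM 2.1. *Every strictly stationary END sequence $X$ with marginal $F$ satisfies $\operatorname{Ent}(X)\ge\theta(F)$. The laws of these sequences form a compact set in the weak topology, and those with $\operatorname{Ent}(X)=\theta(F)$ form a dense $G_\delta$ subset.*

THEOREM 2.2. *Let $\{\varepsilon_n,n\in\mathbb Z\}$ be i.i.d. with law $p$ on a finite set $A$. There is a measurable $\varphi$ such that*

$$X_n=\varphi(\varepsilon_n,\varepsilon_{n-1},\dots)\tag{2.1}$$

*is END with marginal $F$ if and only if $H(p)\ge\theta(F)$. When this condition holds, we have the following.*

*(i) For any given $k$, one can choose $\varphi$ so that $M=1$ and any $k$ of the $X_n$ are independent.*

*(ii) If $F$ is continuous, one can instead choose $\varphi$ so that $M=1$ and $X_n=G(X_{n-1},\varepsilon_n)$ a.s. for a measurable function $G$.*

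THEOREM 2.3. *Let $T$ be an ergodic measure-preserving map, invertible or not, of a standard probability space. There is a measurable $g$ such that $\{g\circ T^n,n\ge0\}$ is END with marginal $F$ if and only if $\operatorname{Ent}(T)\ge\theta(F)$.*

THEOREM 2.4. *Assume (A1)–(A3) and $H(p)\ge1$, and let $X$ be given by Theorem 2.2(i) with $k=4$. For all $n$ and $x$, the mean squared error of $f_n(x)$ is the same as for an independent sample. For every $\gamma>1/4$ and every $x$,*

$$(nh_n)^{1/2}(\log n)^{-\gamma}\,(f_n(x)-f(x))\to0\quad a.s.$$

*If $F(x)<1$, the same convergence holds for $r_n(x)-r(x)$.*

REMARK 2.1. Let $\omega$ be uniform on $(0,1)$. Since $\log2<1<\log3$, there are END sequences with a density of the form $g(3^n\omega\bmod1)$, but none of the form $g(2^n\omega\bmod1)$. For the uniform law on $q$ points, $\theta=\log q-q^{-1}\log q!$. Thus one fair coin toss per step can generate an END sequence of fair five-sided dice, but not of fair six-sided dice, because $5^5<2^5\,5!$ and $6^6>2^6\,6!$.

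REMARK 2.2. The normalization in Theorem 2.4 is stronger than those of Theorems 2.2 and 2.4 in [2], but it is asserted only for the sequences constructed here. The construction gives no formula for $\varphi$. We do not know the least entropy of a stationary negatively associated sequence with a density.

## 3. Some auxiliary results

An increasing homeomorphism of $\mathbb R$ onto $(0,1)$ preserves (1.1), $\theta(F)$ and entropy. We therefore regard the law $\mu$ of $F$ as a measure on $[0,1]$. Stationary sequences are indexed by $\mathbb Z$. By taking limits, (1.1) remains valid when coordinates are omitted, or when $>$ and $\le$ are replaced by $\ge$ and $<$.

LEMMA 3.1. *A strictly stationary END sequence is NOD.*

*Proof.* Take one of the events in (1.1), involving $X_1,\dots,X_m$. Let $a$ be its probability and $b$ the corresponding product. Let $Z$ be the average of the indicators of its translates by $m,2m,\dots,Jm$. Expand $Z^j$ and apply (1.1) to the terms with distinct translates. With Jensen's inequality this gives $a^j\le EZ^j\le Mb^j+j^2/J$. Letting $J\to\infty$ and then $j\to\infty$ yields $a\le b$. $\square$

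For $N$ a power of two, call the intervals $[(i-1)/N,i/N)$ of positive $\mu$-measure *cells*. Number them $1,\dots,q$ from left to right, and let $u(1),\dots,u(q)$ be their masses. We always take $N$ so large that $q\ge2$. The number of the cell containing $X_i$ is denoted by $Y_i$. Put $u_+(y)=\sum_{z\ge y}u(z)$ and $u_-(y)=\sum_{z\le y}u(z)$. By monotone convergence,

$$\theta_N:=\max_{\pm}E[-\log u_\pm(Y_0)]\ \uparrow\ \theta(F)\qquad(N\to\infty).\tag{3.1}$$

Write $[q]=\{1,\dots,q\}$. An *orthant* in $[q]^L$ is a product of sets that are all of the form $\{y,\dots,q\}$, or all of the form $\{1,\dots,y\}$. A coordinate is *active* if its factor is not $[q]$. In any dimension, $\pi$ denotes the product of copies of $u$. A law $\tau$ with marginals $u$ is NOD exactly when $\tau(O)\le\pi(O)$ for all orthants $O$.

Fix an odd integer $k$ and a law $p$ on $A$ with $H:=H(p)\ge\theta(F)$. Discard the letters of probability zero. A law of $(\varepsilon_n,X_n)$, with $n$ ranging over $\{1,\dots,L\}$ or $\mathbb Z$, is *admissible* if

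(J1) each $\varepsilon_n$ has law $p$ and is independent of $(\varepsilon_j,X_j)_{j<n}$;

(J2) each $X_n$ has law $\mu$, and any $k$ of the $X_n$ are independent;

(J3) the $X_n$ are NOD.

Each condition is preserved by mixtures and by concatenating independent blocks. We use the same terminology for laws of $(\varepsilon_n,Y_n)$, with $u$ in place of $\mu$.

Passing from $X$ to $Y$ preserves admissibility. So does the reverse operation of *refinement*, in which the $X_i$ are drawn independently from $\mu$ conditioned on the cells $Y_i$. Indeed, we can write $X_i=\xi(Y_i,V_i)$, where the $V_i$ are independent uniform variables and $\xi$ increases in its first argument. Given the $V_i$, each event in (1.1) is empty or is an orthant for $Y$. Its probability is therefore at most what it would be if $Y$ had law $\pi$.

Let $\mathcal J_k$ be the set of stationary admissible laws on $(A\times[0,1])^{\mathbb Z}$, with the weak topology. It contains the i.i.d. law with marginal $p\otimes\mu$. Among laws whose $X$-marginals equal $\mu$, the probability of any finite-dimensional Borel rectangle is a continuous function of the law. To see this, approximate each indicator in $L^1(\mu)$ by continuous functions. Consequently (J1)–(J3) define a closed set, and $\mathcal J_k$ is compact and metrizable.

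A neighbourhood in $\mathcal J_k$ is specified by finitely many *test functions*: continuous functions $g$ of $\ell$ consecutive coordinates, with $|g|\le1$. We write $g_i$ for $g$ evaluated on the coordinates $i,\dots,i+\ell-1$.

The next lemma makes a block law stationary in such a way that the letters determine where the blocks lie.

LEMMA 3.2. *For each admissible law $Q$ of length $L$ there is $\lambda_Q\in\mathcal J_k$, together with a stationary sequence $s_n\in\{0,\dots,L\}$, such that:*

*(a) $s_n$ is a function of $(\varepsilon_j)_{j<n}$;*

*(b) the values $1,\dots,L$ of $s_0$ are equally likely, and $P(s_0=0)\le C/L$, where $C$ depends only on $p$;*

*(c) given $s_0=i\ge1$, the block with indices $1-i,\dots,L-i$ has law $Q$.*

*In particular, uniformly in $Q$,*

$$\int g\,d\lambda_Q=\frac1L\sum_{i=1}^{L-\ell+1}E_Q\,g_i+O(1/L).\tag{3.2}$$

*Proof.* Fix a letter $a$. Since $H>0$, we have $0<p(a)<1$. Let $s$ be the stationary Markov chain that moves from $0$ to $0$ with probability $p(a)$ and from $0$ to $1$ otherwise, and that moves deterministically along $1\to2\to\dots\to L\to0$. This gives (b).

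Given $s$, fill the runs $1,\dots,L$ with independent copies of $Q$. At each time $n$ with $s_n=0$, draw $X_n$ independently from $\mu$. At such a time put $\varepsilon_n=a$ if $s_{n+1}=0$, and otherwise draw $\varepsilon_n$ independently from $p$ conditioned on $A\setminus\{a\}$. Then (c) holds. Conditions (J2) and (J3) hold given $s$, and hence unconditionally.

Given $(s_j)_{j\le n}$ and $(\varepsilon_j,X_j)_{j<n}$, the letter $\varepsilon_n$ has law $p$. If $s_n=0$, this follows from the Markov property. Otherwise it follows from (J1) for $Q$. Thus $\lambda_Q\in\mathcal J_k$.

Finally, $s_{n+1}$ is a function of $(s_n,\varepsilon_n)$, and $L$ consecutive letters $a$ bring every state to $0$. Almost surely such a run occurs before time $n$, which proves (a). Formula (3.2) follows from (b) and (c). $\square$

LEMMA 3.3. *There are $c_1,c_2>0$, depending only on $u$ and $k$, such that the following hold for $L>k$.*

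*(a) There is a $k$-wise independent law $\sigma_0$ on $[q]^L$ with marginals $u$ such that $\sigma_0(O)\le(1-c_1L^{-k-1})\pi(O)$ for every orthant with more than $k$ active coordinates.*

*(b) Let $0<\eta<1$ and $0\le\Delta\le c_2\eta L^{-2k-1}$. Suppose that a law $\tau$ satisfies $\tau(O)\le(1+\Delta)\pi(O)$ for all orthants, and $|\tau(O)-\pi(O)|\le\Delta$ for those with at most $k$ active coordinates. Then, for some law $\sigma$, the mixture $(1-\eta)\tau+\eta\sigma$ has marginals $u$, is $k$-wise independent and is NOD.*

*Proof.* (a) Put $a(y)=(y-\sum_zzu(z))/q$ and

$$\Phi(y_1,\dots,y_L)=\binom L{k+1}^{-1}\sum_{|S|=k+1}\ \prod_{i\in S}a(y_i).$$

Then $|\Phi|\le1$, and under $\pi$ the conditional mean of $\Phi$ given any $k$ coordinates is zero. Let $\sigma_0$ have density $1-\Phi/2$ with respect to $\pi$.

For some $\alpha>0$, the conditional mean of $a$ is at least $\alpha$ on every proper set $\{y,\dots,q\}$, and at most $-\alpha$ on every proper set $\{1,\dots,y\}$. Since $k+1$ is even, every product in $\Phi$ has nonnegative conditional mean on an orthant. If more than $k$ coordinates are active, at least one of these means is at least $\alpha^{k+1}$. So we may take $c_1=\alpha^{k+1}/2$.

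(b) Let $d=d\tau/d\pi$, and let $d_I$ be its conditional mean under $\pi$ given the coordinates in $I$. By inclusion–exclusion, $|d_I-1|\le C\Delta$ for $|I|\le k$. The sum of the Hoeffding components of $d$ of orders $1,\dots,k$ is

$$\Gamma=\sum_{1\le|S|\le k}\ \sum_{I\subset S}(-1)^{|S\setminus I|}(d_I-1).$$

It satisfies $\|\Gamma\|_\infty\le CL^k\Delta$. For $|I|\le k$, its conditional mean given the coordinates in $I$ is $d_I-1$.

Choose $c_2$ so small that $\Delta+\|\Gamma\|_\infty\le c_1\eta L^{-k-1}$, which is at most $\eta/2$. Then $1-\Phi/2-(1-\eta)\Gamma/\eta$ is a probability density. Let $\sigma$ be its law.

The mixture has density $(1-\eta)(d-\Gamma)+\eta(1-\Phi/2)$, whose conditional mean given any $k$ coordinates is $1$. This gives the marginals and $k$-wise independence, and it settles the orthants with at most $k$ active coordinates. For any other orthant, the ratio of its mass to $\pi(O)$ is at most

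$$(1-\eta)(1+\Delta+\|\Gamma\|_\infty)+\eta(1-c_1L^{-k-1})\le1.\qquad\square$$

The following lemma is the only step of the construction that uses the full strength of $H\ge\theta(F)$.

LEMMA 3.4. *Fix $N$ and an admissible law $\kappa$ of $(\varepsilon_i,Y_i)_{i\le m}$. For $t\ge1$ put $L=t(m+1)$. Let $P_0$ be the law on $(A\times[q])^L$ consisting of $t$ independent coordinates with law $p\otimes u$, followed by $t$ independent blocks with law $\kappa$. Let $E_t$ be events with $P_0(E_t)\to0$, and let $\eta>0$. For all large $t$ there is a law $P_1$ satisfying (J1) such that:*

*(a) $|P_1(Y\in O)-P_0(Y\in O)|\le te^{-Ht/8}\pi(O)$ for all orthants $O$;*

*(b) $P_1(E_t)\le\eta$;*

*(c) for some deterministic functions $\psi_i$, with $P_1$-probability at least $1-\eta$ we have $Y_i=\psi_i(\varepsilon_1,\dots,\varepsilon_i)$ for all $t<i\le L$.*

*Proof.* Call a map $A^m\to[q]^m$ causal if its $i$th output depends only on its first $i$ inputs. By (J1), $\kappa$ is the law of $(e,\Psi(e))$, where $e$ has law $p^{\otimes m}$ and $\Psi$ is an independent random causal map. To obtain $\Psi$, sample each $Y_i$ from its conditional law given $\varepsilon_1,\dots,\varepsilon_i,Y_1,\dots,Y_{i-1}$, using independent uniform variables.

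For $1\le j\le t$, let $w_j\in A^{t+(j-1)m}$ be the word of all letters before the $j$th block. Let $z_j\in[q]^{(j-1)m}$ consist of the $Y$-values in the first $j-1$ blocks. Write $p(w)$ for the probability of a word $w$, and $v(z)$ for the smaller of the two products of the values of $u_+$ and of $u_-$ over the coordinates of $z$. Every orthant $O$ containing $z$ satisfies $\pi(O)\ge v(z)$. Say that stage $j$ is *good* if

$$p(w_j)\le e^{-Ht/2}v(z_j).\tag{3.3}$$

Apply Kolmogorov's maximal inequality to the independent letters and to the independent blocks, and use (3.1). With $P_0$-probability tending to one, for all $j\le t$,

$$-\log p(w_j)\ge H(t+(j-1)m)-Ht/4,\qquad-\log v(z_j)\le\theta(F)(j-1)m+Ht/4.$$

Since $H\ge\theta(F)$, these inequalities imply that every stage is good. The first $t$ letters supply the margin needed when $H=\theta(F)$.

Now choose a random table $R=(\Psi_w)$ of independent copies of $\Psi$, one for each possible word $w_j$ at each stage. For fixed $R$, define a law $P_R$ as follows. The letters are i.i.d. with law $p$, and $Y_1,\dots,Y_t$ are drawn independently from $u$. At a good stage $j$, apply $\Psi_{w_j}$ to the letters of the $j$th block to obtain its $Y$-values. At any other stage, apply a fresh copy of $\Psi$.

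Each $P_R$ satisfies (J1). No table entry is used twice along a path, so the average of $P_R$ over $R$ is $P_0$. By Markov's inequality,

$$P_R(E_t)+P_R(\text{some stage is not good})\to0$$

in probability. Hence $P_R$ satisfies (b) and (c) with probability tending to one. The functions $\psi_i$ are obtained by using the table at every stage.

It remains to prove (a). Let $\rho$ be the $Y$-marginal of $\kappa$, and let $\rho_j$ be the law under $P_R$ of the $Y$-values in the first $j$ blocks. Put $\delta=e^{-Ht/8}$, and take $t$ so large that $t\delta\le1$. We show by induction on $j$ that, outside a small set of tables,

$$|\rho_j(O)-\rho^{\otimes j}(O)|\le j\delta\,\pi(O)\quad\text{for all orthants }O\subset[q]^{jm}.\tag{3.4}$$

The case $j=0$ is trivial. Condition on the entries of stages before $j$, and suppose that (3.4) holds for $j-1$. Write $O=O'\times O''$ with $O''\subset[q]^m$, and put

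$$\beta_w=P_R(w_j=w,\ z_j\in O',\ \text{stage }j\text{ is good}).$$

These numbers are fixed by the conditioning, and

$$\rho_j(O)-\rho_{j-1}(O')\rho(O'')=\sum_w\beta_w\big[p^{\otimes m}\{e:\Psi_w(e)\in O''\}-\rho(O'')\big].\tag{3.5}$$

The bracketed variables are independent and centred, and each ranges over an interval of length at most one. By (3.3), $\beta_w\le e^{-Ht/2}\pi(O')$. By the induction hypothesis and (J3), $\sum_w\beta_w\le\rho_{j-1}(O')\le2\pi(O')$. Therefore

$$\sum_w\beta_w^2\le2e^{-Ht/2}\pi(O')^2.$$

Let $u_*=\min_yu(y)$, so that $\pi(O'')\ge u_*^m$. By Hoeffding's inequality, (3.5) exceeds $\delta\pi(O)$ in absolute value with probability at most $2\exp\{-u_*^{2m}e^{Ht/4}\}$. If this happens for no $O$, then (3.4) holds for $j$, because $\rho(O'')\le\pi(O'')$.

There are $t$ stages and at most $2q^{tm}$ orthants at each stage, so the total failure probability tends to zero. Since $Y_1,\dots,Y_t$ are independent of everything else, (3.4) with $j=t$ gives (a). Take $P_1=P_R$ for a table with all three properties. $\square$

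For $\lambda\in\mathcal J_k$ define

$$D(\lambda)=\inf_\psi E_\lambda|X_0-\psi(\varepsilon_0,\varepsilon_{-1},\dots)|,$$

where the infimum is over measurable $\psi$ with values in $[0,1]$.

LEMMA 3.5. *The set $\{D=0\}$ is a dense $G_\delta$ subset of $\mathcal J_k$.*

*Proof.* The infimum is unchanged if $\psi$ is restricted to functions of finitely many letters. Thus $D$ is an infimum of continuous functions, and each set $\{D<\delta\}$ is open. By Baire's theorem, it suffices to prove that each of these sets is dense.

Fix $\lambda\in\mathcal J_k$, finitely many test functions $g$ of length $\ell$, and $0<\eta<1$. Choose $N\ge1/\eta$ so large that each $g$ changes by at most $\eta$ when the $X_i$ move within their cells. Let $\bar g$ be the function of $(\varepsilon,Y)$ obtained by replacing each $X_i$ with the left endpoint of its cell. Choose $m\ge\ell/\eta$, and let $\kappa$ be the law of $(\varepsilon_i,Y_i)_{i\le m}$ under $\lambda$.

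In Lemma 3.4, consider the $t(m-\ell+1)$ windows of length $\ell$ that lie inside one of the $t$ blocks. They account for all but a fraction $\ell/(m+1)\le\eta$ of the $L$ starting positions. Let $E_t$ be the event that, for some $g$, the average of $\bar g$ over these windows differs from $\int\bar g\,d\lambda$ by more than $\eta$. By the law of large numbers, $P_0(E_t)\to0$. Take $P_1$ from Lemma 3.4.

The law $P_0$ is admissible, and $te^{-Ht/8}=o(L^{-2k-1})$. So for large $t$, Lemma 3.3(b) applies to the $Y$-marginal of $P_1$. It provides $\sigma$ such that

$$(1-\eta)P_1+\eta\,(p^{\otimes L}\otimes\sigma)$$

is admissible. Let $Q$ be the refinement of this law. By Lemma 3.4(b) and (3.2),

$$\Big|\int g\,d\lambda_Q-\int g\,d\lambda\Big|\le C\eta+O(1/L),\tag{3.6}$$

where $C$ is an absolute constant.

When $s_0>t$, predict $X_0$ by the left endpoint of the cell $\psi_{s_0}(\varepsilon_{1-s_0},\dots,\varepsilon_0)$. Otherwise predict $0$. By Lemma 3.2(a), this prediction is a function of $(\varepsilon_j)_{j\le0}$. By Lemma 3.4(c),

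$$D(\lambda_Q)\le P(s_0\le t)+2\eta+1/N\le4\eta+O(1/L).$$

Taking $\eta$ small and then $t$ large proves density. $\square$

LEMMA 3.6. *Let $\mu$ be the uniform law. The laws under which $(\varepsilon_j)_{j\le0}$ is a measurable function of $X_0$ form a dense $G_\delta$ subset of $\mathcal J_1$.*

*Proof.* For $b\ge1$ put $W_i=(\varepsilon_{i-b+1},\dots,\varepsilon_i)$ and

$$D_b(\lambda)=\inf_\chi P_\lambda(\chi(X_0)\ne W_0),$$

where $\chi:[0,1]\to A^b$ is measurable. The set in question is $\bigcap_b\{D_b=0\}$. Each $\{D_b<\delta\}$ is open, by the continuity of rectangle probabilities. Again it suffices to prove that it is dense.

Fix $\lambda$, test functions, $\eta$ and $N\ge4$ as in the preceding proof. Now $q=N$. Let $L$ be large, and let $B$ be an integer to be chosen. For $1<y<N$, divide cell $y$ into $B$ equal intervals. Divide each of these into pieces labelled by $w\in A^b$, with relative lengths $P_\lambda(W_0=w\mid Y_0=y)$. Let $\chi(x)$ be the label of $x$, defined arbitrarily on the first and last cells.

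Define $Q_1$ by first drawing $(\varepsilon_i,Y_i)_{i\le L}$ according to $\lambda$, and then drawing the $X_i$ conditionally independently. If $i\ge b$ and $1<Y_i<N$, let $X_i$ be uniform on the part of cell $Y_i$ labelled $W_i$. Otherwise let it be uniform on the whole cell.

Then (J1) holds. By the stationarity of $\lambda$ and the choice of lengths, each $X_i$ is uniform on $[0,1]$. Its conditional distribution function given $(\varepsilon,Y)$ differs by at most $1/B$ from the one used in ordinary refinement. Hence every event $O$ of the form in (1.1) satisfies

$$Q_1(O)\le\operatorname{vol}(O)+L/B.\tag{3.7}$$

Let $Q_2$ be the refinement of $p^{\otimes L}\otimes\sigma_0$, with $\sigma_0$ from Lemma 3.3(a) for $k=1$. Put $Q=(1-\eta)Q_1+\eta Q_2$. This law satisfies (J1) and (J2).

To check (J3), let $O=\{X_i>x_i,\ i\le L\}$. Both $Q(O)$ and $\operatorname{vol}(O)$ are affine in each $x_i$ on $[0,1/N]$ and on $[1-1/N,1]$. It is therefore enough to consider

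$$x_i\in\{0,1\}\cup[1/N,1-1/N].$$

If some $x_i=1$, or if at most one $x_i$ is nonzero, then $Q(O)=\operatorname{vol}(O)$. In the remaining case,

$$\operatorname{vol}(O)\ge N^{-L},\qquad Q_2(O)\le(1-c_1L^{-2})\operatorname{vol}(O).$$

The second inequality is Lemma 3.3(a) when the $x_i$ are multiples of $1/N$. It extends to the other values because both sides are affine in each $x_i$ on every cell. Together with (3.7), it gives $Q(O)\le\operatorname{vol}(O)$ as soon as $L/B\le\eta c_1L^{-2}N^{-L}$. The lower inequalities follow in the same way, with $0$ and $1$ interchanged. Thus $Q$ is admissible for large $B$.

Under $Q_1$, the vector $(\varepsilon_i,Y_i)_{i\le L}$ has the same law as under $\lambda$, so (3.6) holds again. Moreover, using the function $\chi$ above,

$$D_b(\lambda_Q)\le\eta+2/N+O(1/L).$$

This proves density. $\square$

LEMMA 3.7. (Sinai's theorem; see [13] for noninvertible maps) *Let $T$ be an ergodic measure-preserving map of a standard probability space, and let $p$ be a law on a finite set $A$ with $0<H(p)\le\operatorname{Ent}(T)$. Then there is a measurable $A$-valued function $\zeta$ such that $\{\zeta\circ T^n,n\ge0\}$ is i.i.d. with law $p$.*

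## 4. Proofs of main results

*Proof of Theorem 2.1.* For every $y\in[q]^n$, (1.1) gives

$$P(Y_1=y_1,\dots,Y_n=y_n)\le M\min_\pm\prod_{i\le n}u_\pm(y_i).$$

Taking logarithms and expectations, we obtain

$$H(Y_1,\dots,Y_n)\ge n\theta_N-\log M.$$

Hence $\operatorname{Ent}(X)\ge\theta_N$, and (3.1) gives the lower bound.

Choose $p$ on three letters with $H(p)=\theta(F)$, which is possible since $\theta(F)<\log3$. By Lemma 3.1, every stationary END law with marginal $F$, coupled with independent letters, belongs to $\mathcal J_1$. These END laws therefore form the image of $\mathcal J_1$ under projection onto $X$, and this image is compact.

If $D(\lambda)=0$, then $X_0$ is an $L^1$ limit of functions of $(\varepsilon_j)_{j\le0}$. So (2.1) holds almost surely for some $\varphi$. Passing to a factor does not increase entropy, so $\operatorname{Ent}(X)\le H(p)=\theta(F)$. By Lemma 3.5, the laws of least entropy are dense.

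Finally, $e_N=\inf_nn^{-1}H(Y_1,\dots,Y_n)$ is an infimum of continuous functions of the law. The dyadic partitions increase and generate the Borel sets, so $\operatorname{Ent}(X)=\sup_Ne_N$. Thus the set of laws of least entropy is

$$\bigcap_{N,j}\{e_N<\theta(F)+1/j\},$$

which is a $G_\delta$ set. $\square$

*Proof of Theorem 2.2.* If (2.1) is END with marginal $F$, then $\theta(F)\le\operatorname{Ent}(X)\le H(p)$ by Theorem 2.1.

Conversely, let $H(p)\ge\theta(F)$. Increase $k$ if necessary so that it is odd. Lemma 3.5 provides $\lambda\in\mathcal J_k$ with $D(\lambda)=0$. Under $\lambda$ the letters are i.i.d. with law $p$, and (2.1) holds almost surely. Conditions (J2) and (J3) give (i).

For (ii), first let $F$ be uniform. By Lemmas 3.5 and 3.6 and Baire's theorem, there is $\lambda\in\mathcal J_1$ under which both (2.1) and

$$(\varepsilon_n,\varepsilon_{n-1},\dots)=\chi(X_n)$$

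hold almost surely, for some measurable $\varphi$ and $\chi$. Take $G(x,a)=\varphi(a,\chi(x))$.

For a general continuous $F$, apply $F^{-1}$ to this sequence. That map is strictly increasing and has left inverse $F$, so it preserves both NOD and the recursive form. $\square$

*Proof of Theorem 2.3.* The entropy of $\{g\circ T^n\}$ is at most $\operatorname{Ent}(T)$, so necessity follows from Theorem 2.1.

For sufficiency, choose $p$ with $H(p)=\theta(F)$. Take $\zeta$ from Lemma 3.7 and $\varphi$ from Theorem 2.2, and put

$$g=\varphi(\zeta,\zeta\circ T,\zeta\circ T^2,\dots).$$

Then $\{g\circ T^n,n\ge0\}$ has the same law as $\{X_{-n},n\ge0\}$ in (2.1). It is therefore END with marginal $F$. $\square$

*Proof of Theorem 2.4.* We return to the original scale on $\mathbb R$. The mean squared error of $f_n(x)$ depends only on the laws of pairs of observations, which proves the first assertion.

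Put

$$\xi_j=\frac1{h_j}\Big[K\Big(\frac{x-X_j}{h_j}\Big)-EK\Big(\frac{x-X_j}{h_j}\Big)\Big],\qquad S_n=\sum_{j\le n}\xi_j.$$

By (A1) and (A3), $E\xi_j^2\le C/h_j$ and $E\xi_j^4\le C/h_j^3$. Let $N=2^d$ with $d\ge1$. By 4-wise independence, a sum of $2^i$ of the variables $\xi_1,\dots,\xi_N$ has fourth moment at most $C(4^ih_N^{-2}+2^ih_N^{-3})$. Each interval $\{1,\dots,n\}$ is a disjoint union of dyadic intervals of distinct lengths. Hence

$$\Big\|\max_{n\le N}|S_n|\Big\|_4\le C\sum_{i=0}^d\Big[2^{d-i}\big(4^ih_N^{-2}+2^ih_N^{-3}\big)\Big]^{1/4}\le C\Big(\frac N{h_N}\Big)^{1/2}\big[1+d(Nh_N)^{-1/4}\big].$$

The last bracket is bounded because $\nu<1$. Since $\sum_dd^{-4\gamma}<\infty$, Markov's inequality and the Borel–Cantelli lemma give

$$f_n(x)-Ef_n(x)=S_n/n=o\big((nh_n)^{-1/2}(\log n)^\gamma\big)\quad a.s.$$

By Taylor's formula, (A1), (A3) and $\nu\ge1/5$,

$$|Ef_n(x)-f(x)|\le\frac Cn\sum_{j\le n}h_j^2=O\big((nh_n)^{-1/2}\big).$$

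This proves the assertion for $f_n$.

The same moment argument, applied to $I(X_j\le x)-F(x)$ with $h_N$ replaced by $1$, gives $F_n(x)-F(x)=o(n^{-1/2}(\log n)^\gamma)$ a.s. If $F(x)<1$, then almost surely $F_n(x)<1$ for large $n$, and

$$r_n(x)-r(x)=\frac{f_n(x)-f(x)+r(x)\,(F_n(x)-F(x))}{1-F_n(x)}.$$

The assertion for $r_n$ follows. $\square$
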